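# Contingent epiderivative of the perturbation map for cones without a compact base

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bednarczuk and Song computed the contingent epiderivative of the perturbation map of a vector problem with the domination property, assuming that the ordering cone has a compact base. We characterize the cones in normed spaces for which their theorem holds for all problems. They form a strictly larger class, which in Banach spaces reduces to the cones with a compact base. We then show that, for solid cones with a bounded base, compactness can be moved from the cone to the epiderivative. The formula holds if the epiderivative dominates the derivative of the profile map and is either finite-dimensional (in reflexive spaces) or relatively compact (in spaces with the Banach–Saks property). Neither the bounded base nor reflexivity can be dropped.

**Keywords:** Contingent epiderivative, perturbation map, sensitivity analysis, base of a cone, reflexivity, Banach–Saks property

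## 1. Introduction

Let $\Phi(w)$ be the set of attainable values of a vector problem with parameter $w$, ordered by a cone $K$, and let $P(w)=\operatorname{Min}\Phi(w)$. Building on Tanino (1988), Bednarczuk and Song (1998, Theorem 3) proved that
$$D_\uparrow P(\bar w,\bar y)(u)\subset \operatorname{Min}D\Phi(\bar w,\bar y)(u) \tag{1}$$
if $K$ has a compact base and $\Phi$ has the domination property near $\bar w$. They obtained equality when, in addition, the epigraph of $D_\uparrow\Phi(\bar w,\bar y)$ is the contingent cone to the epigraph of $\Phi$. A compact base excludes every solid cone in an infinite-dimensional space, even the second-order cone of a Hilbert space.

Related formulas are known under other qualification conditions (e.g. Shi, 1991, Kuk, Tanino and Tanaka, 1996) and, in finite dimensions, for semi-derivatives (Luc, Soleimani-damaneh and Zamani, 2018, Bao and Cao, 2026). The results known to us for cones without a compact base either impose compactness on the difference quotients (Bednarczuk and Song, 1998, Corollary 4) or pass to weak derivatives (Rodríguez-Marín and Sama, 2008). We keep the norm derivatives and assume nothing about the difference quotients.

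In Section 2, we reduce (1) to a question about lower bounds of sequences in $K$. In Section 3, we study that question for solid cones. In Section 4, we prove three results for maps with the domination property.

- In a normed space, (1) holds for all such maps if and only if the closure $\hat K$ of $K$ in the completion has a compact base and each nonzero element of $\hat K$ majorizes a nonzero element of $K$ (Theorem 1).
- For a solid cone with a bounded base in a reflexive space, (1) holds whenever $D(\Phi+K)(\bar w,\bar y)(u)=\operatorname{cl}(M+K)$ with $M$ finite-dimensional. Under the Banach–Saks property, $M$ may be any asymptotically compact set (Theorem 2). No convexity or Lipschitz continuity is needed.
- Theorem 2 fails for every solid cone without a bounded base in a reflexive space, and for some solid cone with a bounded base in every nonreflexive Banach space (Theorem 3).

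## 2. Contingent epiderivative and lower bounds in the cone

Let $X$, $W$, $Y$ be real normed spaces, let $B$ be the closed unit ball of $Y$, and let $K\ne\{0\}$ be a closed convex pointed cone in $Y$. Put $K^*=\{f\in Y^*\mid f\ge0\text{ on }K\}$. By separation, $y\in K$ if and only if $f(y)\ge0$ for all $f\in K^*$. For $A\subset Y$ we write
$$\operatorname{Min}A=\{a\in A\mid (A-a)\cap(-K)=\{0\}\}.$$

The cone is *solid* if $\operatorname{int}K\neq\emptyset$. A *base* of $K$ is a convex set which generates $K$ and whose closure omits $0$. A bounded base exists if and only if some $\lambda\in Y^*$ satisfies $\lambda(k)\ge\|k\|$ on $K$.

DEFINITION **1 (Aubin and Frankowska (1990))** *Let $F:X\to Y$ be set-valued and $\bar y\in F(\bar x)$. We write $v\in DF(\bar x,\bar y)(u)$ if there are $h_n\downarrow0$, $u_n\to u$ and $v_n\to v$ with $\bar y+h_nv_n\in F(\bar x+h_nu_n)$.*

DEFINITION **2 (Bednarczuk and Song (1998), Chen and Jahn (1998))** *The contingent epiderivative of $F$ is*
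$$D_\uparrow F(\bar x,\bar y)(u)=\operatorname{Min}D(F+K)(\bar x,\bar y)(u),$$
*where $(F+K)(x)=F(x)+K$ is the profile map.*

The base point will be omitted from the notation. The sets $DF(u)$ and $D(F+K)(u)$ are closed, and
$$DF(u)\subset D(F+K)(u)=D(F+K)(u)+K.$$
The epigraph condition of Bednarczuk and Song says that, for every $u$,
$$D(F+K)(u)=D_\uparrow F(u)+K. \tag{2}$$
If the single-valued epiderivative $D'F$ of Jahn and Rauh (1997) exists, then (2) holds and $D_\uparrow F(u)=\{D'F(u)\}$ on its domain.

It will be enough to establish
$$D_\uparrow F(u)\subset DF(u). \tag{3}$$
Indeed, (3) gives $D_\uparrow F(u)\subset\operatorname{Min}DF(u)$, because a minimal point of a set is minimal in every subset containing it. If (2) also holds at $u$, then every $y\in\operatorname{Min}DF(u)$ majorizes a point of $D_\uparrow F(u)\subset DF(u)$, and so equals that point. Thus
$$(2)\text{ and }(3)\ \Longrightarrow\ D_\uparrow F(u)=\operatorname{Min}DF(u). \tag{4}$$

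DEFINITION **3** *A unit sequence is a sequence $\kappa=(k_n)$ in $K$ with $\|k_n\|=1$. We put*
$$L(\kappa)=\{y\in Y\mid \liminf_n d(y+k_n,K)=0\}.$$
*We call $\kappa$ $K^*$-null if $f(k_n)\to0$ for each $f\in K^*$.*

The set $L(\kappa)$ is closed, contains $K$, and can only shrink when we pass to a subsequence. Since $ty+k_n=t(y+k_n)+(1-t)k_n$,
$$tL(\kappa)\subset L(\kappa),\quad\text{for }0\le t\le1. \tag{5}$$
For $y\in L(\kappa)$ and $f\in K^*$ we have $f(y)\ge-\limsup f(k_n)\ge-\|f\|$. In particular, $L(\kappa)=K$ if $\kappa$ is $K^*$-null.

LEMMA **1** *If $v\in D(F+K)(u)\setminus DF(u)$, then there are a unit sequence $\kappa$ and $\rho>0$ such that $v+\rho L(\kappa)\subset D(F+K)(u)$.*

**Proof.** Take $h_n\downarrow0$, $u_n\to u$, $v_n\to v$ and $c_n\in K$ with
$$\bar y+h_n(v_n-c_n)\in F(\bar x+h_nu_n).$$
No subsequence of $(c_n)$ tends to $0$, since $v\notin DF(u)$. We may therefore assume that $\|c_n\|\ge\rho>0$. Put $k_n=c_n/\|c_n\|$.

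If $y\in L(\kappa)$, then along a subsequence $y+k_n+r_n\in K$ with $r_n\to0$. Hence
$$v_n+\rho(y+r_n)=(v_n-c_n)+(c_n-\rho k_n)+\rho(y+k_n+r_n)\in v_n-c_n+K,$$
and $v+\rho y\in D(F+K)(u)$. ■

The next lemma supplies most of our counterexamples.

LEMMA **2** *Let $\kappa$ be a unit sequence with $L(\kappa)\cap(-K)=\{0\}$, and let $a=k_1$. There is a Lipschitz map $\varphi:R\to Y$ with $\varphi(0)=0$ such that, at $(0,0)$,*
$$D\varphi(1)=\{a\},\qquad D(\varphi+K)(u)=\begin{cases}uL(\kappa),&u>0,\\ ua+K,&u\le0.\end{cases}$$
*In particular, $0\in D_\uparrow\varphi(1)$, and $D_\uparrow\varphi(1)$ is disjoint from $\operatorname{Min}D\varphi(1)=\{a\}$.*

**Proof.** Let $I_n=[2^{-n},2^{-n+1}]$ for $n\ge1$. On $I_n$, let $s$ be the tent function equal to $0$ at the endpoints and to $1$ at the midpoint. Put
$$q(w)=(1-s(w))a-s(w)k_n\quad\text{for }w\in I_n,$$
and $q(w)=a$ for $w\notin(0,1]$. Let $\varphi(w)=wq(w)$. Since $\|q\|\le1$ and $w|s'(w)|\le4$, the map $\varphi$ is $9$-Lipschitz. The formula for $u\le0$ follows at once.

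The sequence $\kappa$ has no convergent subsequence, because its limit $k$ would satisfy $-k\in L(\kappa)$. So if $w_j\downarrow0$ and $q(w_j)$ converges, then $s(w_j)\to0$. This gives $D\varphi(1)=\{a\}$.

Next, $y\in D(\varphi+K)(1)$ if and only if $\liminf_{w\downarrow0}d(y-q(w),K)=0$. For $w\in I_n$ we have $q(w)+k_n\in K$, so
$$d(y+k_n,K)\le d(y-q(w),K),$$
with equality at the midpoint. Hence $D(\varphi+K)(1)=L(\kappa)$, and homogeneity gives the formula for $u>0$. Finally, $0$ is minimal in $L(\kappa)$ and $a$ is not. ■

The following facts are standard (for (b), compare Borwein, 1983). We include the short proofs.

LEMMA **3** (a) *If $S\subset K\setminus\{0\}$ is weakly compact, then some $\lambda\in K^*$ satisfies $\lambda\ge1$ on $S$.*

(b) *Let $Y$ be complete and let $K$ contain no $K^*$-null unit sequence. If $A\subset Y$ is closed and each $f\in K^*$ is bounded below on $A$, then $A\subset\operatorname{Min}A+K$.*

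**Proof.** (a) Since $K$ is pointed, the sets $\{f>1\}$, $f\in K^*$, cover $S$. Add the functionals of a finite subcover.

(b) Regard a nonempty chain in $A$ as a decreasing net. If it is not Cauchy, it contains a decreasing sequence $(y_j)$ with $\|y_j-y_{j+1}\|\ge\delta>0$. Each sequence $f(y_j)$, $f\in K^*$, converges, so the normalized differences form a $K^*$-null unit sequence. This is excluded. The chain therefore converges, and its limit is a lower bound in $A$. Zorn's lemma completes the proof. ■

Let $\hat Y$ be the completion of $Y$, and let $\hat K$ be the closure of $K$ in $\hat Y$.

PROPOSITION **1** *The following are equivalent.*

(i) *$L(\kappa)\cap(-K)\ne\{0\}$ for every unit sequence $\kappa$.*

(ii) *$\hat K$ has a compact base, and for every $x\in\hat K\setminus\{0\}$ there is $k\in K\setminus\{0\}$ with $x-k\in\hat K$.*

**Proof.** Assume (ii). Every unit sequence has a subsequence converging to a unit vector $x\in\hat K$. The corresponding $k$ satisfies $-k\in L(\kappa)$.

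Assume (i). Then $K$ contains no $K^*$-null unit sequence, and by approximation neither does $\hat K$. In particular, $\hat K$ is pointed, since a unit vector of $\hat K\cap(-\hat K)$ would give a constant $K^*$-null sequence.

Let $\kappa$ be a unit sequence in $K$, and let $\hat L$ be the set $L(\kappa)$ formed in $\hat Y$. By Lemma 3 (b), $\hat L$ has a minimal point $y$ with respect to $\hat K$. Along a subsequence, $y+k_n-c_n\to0$ with $c_n\in K$.

Suppose that $\|c_n\|\ge\delta>0$ along a further subsequence. Applying (i) to $c_n/\|c_n\|$, we find $k\in K\setminus\{0\}$ such that
$$\liminf_n d(c_n-\delta k,K)\le\delta\liminf_n d(c_n/\|c_n\|-k,K)=0.$$
Then $y-\delta k\in\hat L$, contrary to minimality. Hence $c_n\to0$, and a subsequence of $\kappa$ converges to $-y$.

It follows that the set $S$ of unit vectors of $\hat K$ is compact. With $\lambda$ from Lemma 3 (a), the set $\hat K\cap\{\lambda=1\}$ is a compact base. Finally, given $x\in S$, apply (i) to a unit sequence of $K$ converging to $x$. This gives $k\in K\setminus\{0\}$ with $x-k\in\hat K$. ■

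A cone with a compact base is complete, so it satisfies (ii). The converse holds in Banach spaces, but not in general.

EXAMPLE **1** Let $Y$ consist of the finitely supported sequences $(y_n)_{n\ge0}$ with the $\ell_2$-norm, and let
$$K=\Big\{y\;\Big|\; y_n\ge0\text{ for }n\ge1,\ \sum_{n\ge1}ny_n\le y_0\Big\}.$$
The same inequalities define $\hat K$ in $\ell_2$, and $\hat K\cap\{y_0=1\}$ is a compact base. If $y\in\hat K$ and $y_n>0$ for some $n\ge1$, then $y$ majorizes $y_n(ne_0+e_n)\in K$. Otherwise $y\in K$. Thus (ii) holds. Since $K\ne\hat K$, the cone $K$ has no compact base.

## 3. Cones with nonempty interior

A Banach space has the *Banach–Saks property* if every bounded sequence has a subsequence with norm convergent arithmetic means. Uniformly convex spaces have this property (Kakutani, 1938). We need a known consequence of Ramsey's theorem (compare Erdős and Magidor, 1976).

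LEMMA **4** *Let $Y$ have the Banach–Saks property, let $x_n\to0$ weakly, and let $\tau>0$. There are $N$ and an infinite set $I$ of indices such that $\|\sum_{n\in J}x_n\|\le\tau N$ for every $N$-element set $J\subset I$.*

**Proof.** Otherwise Ramsey's theorem gives infinite sets $I_1\supset I_2\supset\cdots$ such that the inequality fails for all $N$-element subsets of $I_N$. Choose $m_1<m_2<\cdots$ with $m_j\in I_j$, and a subsequence $(z_i)$ of $(x_{m_j})$ whose means $\sigma_N$ converge. Their limit is $0$. Yet
$$\|2\sigma_{2N}-\sigma_N\|=N^{-1}\|z_{N+1}+\dots+z_{2N}\|>\tau$$
for every $N$, a contradiction. ■

The main step shows that $L(\kappa)$ cannot be covered near $0$ by translates of $K$ whose vertices form a compact, almost flat set.

PROPOSITION **2** *Let $Y$ be reflexive, let $K$ be solid, and let $g\in Y^*$ satisfy $g(k)\ge\|k\|$ on $K$. Let $\kappa$ be a unit sequence. There is no family of compact sets $Q_\gamma$, $\gamma>0$, with*
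$$L(\kappa)\cap B\subset Q_\gamma+K,\qquad g\ge-\gamma\ \text{ on }Q_\gamma, \tag{6}$$
*in either of the following cases:*

(i) *all $Q_\gamma$ lie in one finite-dimensional subspace $E_0$;*

(ii) *$Y$ has the Banach–Saks property.*

**Proof.** Suppose that such a family exists. Passing to a subsequence preserves (6), so we may assume that $k_n\to k$ weakly. Then $g(k)\ge1$. Choose $e$ and $\eta>0$ with $g(e)=1$ and $e+\eta B\subset K$. Put $y_0=e/2-k$, so that $g(y_0)\le-1/2$.

If a convex combination $c$ of $k_{n_1},\dots,k_{n_N}$ satisfies $\|c-k\|\le\eta/2$, then $y_0+c\in K$. Since $k_{n_1}+\dots+k_{n_N}-c\in K$, this implies
$$y_0+k_{n_1}+\dots+k_{n_N}\in K. \tag{7}$$

*Case* (i). Put $E=\{x-g(x)e\mid x\in E_0\}\subset\ker g$. If $x_n\in E$, $c_n\in K$ and $(x_n+c_n)$ is bounded, then $\|c_n\|\le g(x_n+c_n)$. So $(x_n)$ is bounded and has a convergent subsequence. This has two consequences. First, $E+K$ is closed. Second, if $y+k_n\in E+K$ for infinitely many $n$, then $y\in E+L(\kappa)$.

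By (6), $(L(\kappa)\cap B)+\gamma e\subset E+K$ for every $\gamma>0$. Closedness and (5) yield $L(\kappa)\subset E+K$. Hence
$$y\notin E+K\ \Longrightarrow\ y+k_n\notin E+K\ \text{ for all large }n.$$
Since $g(y_0)<0$, we have $y_0\notin E+K$. We can therefore choose $n_1<n_2<\cdots$ so that $y_0+k_{n_1}+\dots+k_{n_N}\notin E+K$ for every $N$. By Mazur's theorem, however, (7) holds for some $N$. This is a contradiction.

*Case* (ii). Apply Lemma 4 to $k_n-k$ with $\tau=\eta/2$. After passing to a subsequence, there is $N$ such that (7) holds for all $n_1<\dots<n_N$. Put
$$r=1+N\|g\|,\qquad \gamma=\frac1{4Nr},\qquad C_0=\{0\},\qquad C_{j+1}=C_j+rQ_\gamma.$$
For $0\le j\le N$, the set $C_j$ is compact and $g\ge-1/4$ on it. We claim that
$$y_0+k_{n_1}+\dots+k_{n_{N-j}}\in C_j+K,\quad\text{for all }n_1<\dots<n_{N-j}. \tag{8}$$

For $j=0$ this is (7). Assume (8) for some $j<N$, and let $y=y_0+k_{n_1}+\dots+k_{n_{N-j-1}}$. For all large $n$ we have $y+k_n=x_n+c_n$ with $x_n\in C_j$ and $c_n\in K$. Moreover,
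$$\|c_n\|\le g(c_n)\le-\tfrac12+N\|g\|+\tfrac14\le N\|g\|.$$
Let $x\in C_j$ be a cluster point of $(x_n)$. Then $y-x\in L(\kappa)$ and $\|y-x\|\le r$. By (5) and (6), $y-x\in rQ_\gamma+K$. This proves (8) for $j+1$.

For $j=N$ we obtain $y_0\in C_N+K$. Hence $g(y_0)\ge-1/4$, a contradiction. ■

A compact set need not be almost flat at a given minimal point, but it is so at suitable points nearby.

LEMMA **5** *Let $K$ have a bounded base, let $M$ be compact, $v\in\operatorname{Min}M$ and $r>0$. There are $z\in M$ with $\|z-v\|<r$, a functional $g$ with $g(k)\ge\|k\|$ on $K$, and $C\ge0$ with the following property. If $z+\delta y\in m+K$, where $0<\delta\le1$, $y\in B$ and $m\in M$, then*
$$g(m-z)\ge-C\delta^2.$$

**Proof.** Let $\lambda(k)\ge\|k\|$ on $K$, and put $M'=\{m\in M\mid\|m-v\|\ge r\}$. For $m\in M'$ we have $m-v\notin-K$, so $f(m-v)>0$ for some $f\in K^*$. By compactness there are $f_1,\dots,f_l\in K^*$ and $\beta>0$ such that
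$$\psi(y)=\lambda(y-v)+\beta\sum_i\big(f_i(y-v)^+\big)^2$$
is positive on $M'$. Here $t^+=\max(t,0)$, and the sum is empty if $M'=\emptyset$.

Let $z$ minimize $\psi$ on $M$. Since $\psi(v)=0$, we have $\|z-v\|<r$. Put
$$g=\lambda+2\beta\sum_if_i(z-v)^+f_i,\qquad c=\beta\sum_i\|f_i\|^2.$$
Then $g(k)\ge\|k\|$ on $K$. For $y\in Y$ and $k\in K$,
$$\psi(y+k)\ge\psi(y)+\|k\|,\qquad\psi(z+y)\le\psi(z)+g(y)+c\|y\|^2.$$

Let $z+\delta y=m+k$ with $\delta$, $y$, $m$ as in the statement and $k\in K$. Then
$$\psi(z)+\|k\|\le\psi(m)+\|k\|\le\psi(z+\delta y)\le\psi(z)+(\|g\|+c)\delta.$$
Thus $\|m-z\|\le(1+\|g\|+c)\delta$, and
$$0\le\psi(m)-\psi(z)\le g(m-z)+c(1+\|g\|+c)^2\delta^2.\qquad■$$

DEFINITION **4** *A set $M\subset Y$ is asymptotically compact if $\{m/(1+\|m\|)\mid m\in M\}$ is relatively compact.*

Examples are relatively compact sets, subsets of finite-dimensional subspaces, and sums of two such sets. Bounded subsets of an asymptotically compact set are relatively compact.

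PROPOSITION **3** *Let $Y$ be reflexive and let $K$ be solid with a bounded base. Suppose that $D(F+K)(u)=\operatorname{cl}(M+K)$, where either*

(i) *$M$ lies in a finite-dimensional subspace, or*

(ii) *$M$ is asymptotically compact and $Y$ has the Banach–Saks property.*

*Then $D_\uparrow F(u)\subset DF(u)$.*

**Proof.** Put $T=D(F+K)(u)$ and let $v\in\operatorname{Min}T$. We first show that there is $b>0$ such that
$$m\in M,\quad k\in K,\quad\|m+k-v\|<1/b\quad\Longrightarrow\quad\|m\|\le b.$$
Otherwise $m_n+c_n\to v$ with $m_n\in M$, $c_n\in K$ and $\|m_n\|\to\infty$. Along a subsequence, $m_n/\|m_n\|\to-d$ with $\|d\|=1$, and then $c_n/\|m_n\|\to d\in K$. For large $n$ the points $m_n+(1-1/\|m_n\|)c_n$ belong to $T$, and they tend to $v-d$. This contradicts the minimality of $v$.

The set $M_0=\operatorname{cl}(M\cap bB)$ is compact, so $M_0+K$ is closed. With $V=\{y\mid\|y-v\|<1/b\}$ we obtain
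$$T\cap V\subset M_0+K\subset T.$$
In particular, $v\in\operatorname{Min}M_0$.

Suppose that $v\notin DF(u)$. Since $DF(u)$ is closed, Lemma 5 applied to $M_0$ gives $z$, $g$ and $C$ with $z\in(M_0\cap V)\setminus DF(u)$. By Lemma 1 and (5), there is a unit sequence $\kappa$ such that, for all small $\delta>0$,
$$z+\delta(L(\kappa)\cap B)\subset T\cap V\subset M_0+K.$$
By Lemma 5,
$$L(\kappa)\cap B\subset\{x\in\delta^{-1}(M_0-z)\mid g(x)\ge-C\delta\}+K.$$
The sets in braces are compact, and in case (i) they all lie in the span of $M$. Since $\delta$ is arbitrarily small, this contradicts Proposition 2. ■

To show that reflexivity is needed, we use a theorem of Singer (1962) and Pełczyński (1962): *every nonreflexive Banach space contains a normalized basic sequence $(k_n)$ such that $\lambda(k_n)\ge1$ for all $n$ and some continuous linear functional $\lambda$.*

PROPOSITION **4** *Every nonreflexive Banach space $Y$ contains a solid closed convex cone $K$ with a bounded base which has a unit sequence $\kappa$ with $L(\kappa)=K$.*

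**Proof.** Take $\kappa=(k_n)$ and $\lambda$ as above. On the closed span $Y_0$ of $\kappa$, let $a_n$ be the coordinate functionals and $S_N$ the basis projections. Put
$$\beta=\sup_N\|S_N\|\ge1,\qquad\sigma=\frac1{20\beta(1+\|\lambda\|)}.$$
Let $K_N$ be the set of all $y\in Y$ such that
$$\|y-x\|\le\frac\sigma\beta\,a_1(x)\quad\text{for some }x\in Y_0\text{ with }a_1(x),\dots,a_N(x)\ge0.$$
Define $K=\bigcap_N\operatorname{cl}K_N$. This is a closed convex cone containing all $k_n$ and the ball $k_1+(\sigma/\beta)B$. For $n>N$ we have $K_N-k_n\subset K_N$, so $L(\kappa)\subset\operatorname{cl}K_N$. Hence $L(\kappa)=K$.

Let $y\in K$ and $\|y\|=1$. Since $|a_1(x)|\le\beta\|x\|$, for each $N$ there is $x_N\in Y_0$ whose first $N$ coordinates are nonnegative and which satisfies $\|y-x_N\|\le\sigma+\sigma\|x_N\|$. It follows that $\|x_N\|\le2$ and $\|y-x_N\|\le3\sigma$.

Choose $N$ with $\|S_Nx_1-x_1\|\le\sigma$, and put $c=S_Nx_N$. This is a nonnegative combination of the $k_n$, so $\lambda(c)\ge\|c\|$. Also,
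$$\|y-c\|\le\|y-x_1\|+\|x_1-S_Nx_1\|+\beta\|x_1-x_N\|\le10\beta\sigma.$$
Therefore $\lambda(y)\ge1-(1+\|\lambda\|)\|y-c\|\ge1/2$. Thus $K$ is pointed and has a bounded base. ■

## 4. Sensitivity analysis

Let $\Phi:W\to Y$ be set-valued, let $P(w)=\operatorname{Min}\Phi(w)$, and let $\bar y\in P(\bar w)$. All derivatives are taken at $(\bar w,\bar y)$.

DEFINITION **5** *The map $\Phi$ has the domination property near $\bar w$ if $\Phi(w)\subset P(w)+K$ for all $w$ in some neighborhood of $\bar w$.*

In this case $P+K$ and $\Phi+K$ agree near $\bar w$. Hence, as observed by Bednarczuk and Song (1998),
$$D(P+K)=D(\Phi+K),\qquad D_\uparrow P=D_\uparrow\Phi. \tag{9}$$
A single-valued map always has the domination property, with $P=\Phi$.

THEOREM **1** *For a closed convex pointed cone $K\ne\{0\}$ in a normed space $Y$, the following are equivalent.*

(a) *$\hat K$ has a compact base, and each nonzero element of $\hat K$ majorizes a nonzero element of $K$.*

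(b) *For every $W$, every $\Phi$ with the domination property near $\bar w$, every $\bar y\in P(\bar w)$ and every $u$, inclusion (1) holds. It is an equality whenever $\Phi$ satisfies (2) at $u$.*

(c) *Inclusion (1) holds for all single-valued Lipschitz maps $\Phi:R\to Y$.*

*If $Y$ is complete, these conditions hold exactly when $K$ has a compact base. If $Y$ is complete and they fail, there is a single-valued Lipschitz map satisfying (2) for every $u$ for which the two sides of (1), at $u=1$, are nonempty and disjoint.*

**Proof.** Assume (a), and suppose that $v\in D_\uparrow\Phi(u)\setminus D\Phi(u)$. By Lemma 1 and Proposition 1, $v-\rho k\in D(\Phi+K)(u)$ for some $\rho>0$ and $k\in K\setminus\{0\}$. This contradicts the minimality of $v$. So (3) holds for $\Phi$, and (b) follows from (4) and (9).

Clearly (b) implies (c). If (a) fails, Proposition 1 gives a unit sequence with $L(\kappa)\cap(-K)=\{0\}$, and Lemma 2 shows that (c) fails.

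Now let $Y$ be complete. Then $\hat K=K$, so (a) means that $K$ has a compact base. Suppose that it has none. If $K$ contains a $K^*$-null unit sequence, let $\kappa$ be that sequence, so that $L(\kappa)=K$. Otherwise take $\kappa$ from Proposition 1 and apply Lemma 3 (b) to $L(\kappa)$. In both cases
$$L(\kappa)\cap(-K)=\{0\},\qquad L(\kappa)=\operatorname{Min}L(\kappa)+K.$$
The map of Lemma 2 then has the required properties. ■

By Example 1, Theorem 1 strictly extends Theorem 3 of Bednarczuk and Song (1998). It also shows that in Banach spaces any further extension must restrict the map. In the next theorem the restriction concerns only the set $D(\Phi+K)(u)$.

THEOREM **2** *Let $Y$ be reflexive, let $K$ be solid with a bounded base, and let $\Phi$ have the domination property near $\bar w$. Let $u\in W$ and suppose that $D(\Phi+K)(u)=\operatorname{cl}(M+K)$, where either*

(i) *$M$ lies in a finite-dimensional subspace, or*

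(ii) *$M$ is asymptotically compact and $Y$ has the Banach–Saks property.*

*Then (1) holds. If $\Phi$ also satisfies (2) at $u$, then*
$$D_\uparrow P(u)=\operatorname{Min}D\Phi(u)=\operatorname{Min}DP(u). \tag{10}$$

**Proof.** In view of (9), Proposition 3 applies to both $\Phi$ and $P$. Both maps therefore satisfy (3), which gives (1). Formula (10) follows from (4) and (9). ■

Taking $M=D_\uparrow P(u)$, we obtain the following result.

COROLLARY **1** *Let $Y$ be uniformly convex and complete, for instance a Hilbert space or $L_p$ with $1<p<\infty$. Let $K$ be solid with a bounded base, and let $\Phi$ have the domination property near $\bar w$ and satisfy (2) at $u$. If $D_\uparrow P(u)$ is relatively compact or finite-dimensional, then (10) holds.*

Proposition 3 with a one-point set $M$ gives a result that needs no domination property.

COROLLARY **2** *Let $Y$ be reflexive and let $K$ be solid with a bounded base. If the Jahn–Rauh epiderivative $D'F$ exists, then for each $u$ in its domain $D'F(u)$ belongs to $DF(u)$ and is its least element.*

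THEOREM **3** *Suppose that either*

(a) *$Y$ is reflexive and $K$ is any solid cone without a bounded base, or*

(b) *$Y$ is any nonreflexive Banach space and $K$ is the solid cone with a bounded base from Proposition 4.*

*Then there is a single-valued Lipschitz map $\Phi:R\to Y$ which has a Jahn–Rauh epiderivative at $(0,0)$ and satisfies*
$$D_\uparrow P(1)=\{0\},\qquad\operatorname{Min}D\Phi(1)=\{a\},\qquad a\ne0.$$
*Consequently, Theorem 2 holds for a solid cone in a reflexive space if and only if the cone has a bounded base. Its part (i) holds for all solid cones with a bounded base in a Banach space if and only if the space is reflexive.*

**Proof.** By Lemma 2, it suffices to find a unit sequence with $L(\kappa)=K$; the Jahn–Rauh epiderivative is then $u\mapsto\min(u,0)a$. In case (b), Proposition 4 provides such a sequence.

In case (a), the weak closure of the set of unit vectors of $K$ is a weakly compact subset of $K$. It contains $0$, since otherwise Lemma 3 (a) would give a bounded base. By the Eberlein–Šmulian theorem, every point of this weak closure is the weak limit of a unit sequence. So $K$ contains a weakly null unit sequence $\kappa$, and $L(\kappa)=K$. ■

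In the remaining examples $Y$ is the Hilbert space $R\times\ell_2$, $W=R$, and $(\bar w,\bar y)=(0,0)$. The first shows that the hypotheses of Theorem 2 do not force compactness of the difference quotients.

EXAMPLE **2** Let $K=\{(t,x)\mid t\ge\|x\|\}$, and let $M\neq\emptyset$ be compact. With $s$ and $I_n$ from Lemma 2, put
$$\Phi(w)=ws(w)(1,e_n)+wM\quad\text{for }w\in I_n,$$
and $\Phi(w)=|w|M$ elsewhere. The values of $\Phi$ are compact, so $\Phi$ has the domination property. We have $D(\Phi+K)(u)=|u|M+K$, so Theorem 2 applies. For $m\in\operatorname{Min}M$, the points $(1,e_n)+m$ are difference quotients of both $\Phi$ and $P$ in the direction $1$, and they have no convergent subsequence.

Asymptotic compactness cannot be replaced by boundedness, even for this cone.

EXAMPLE **3** Keep the same cone. Let $A=\{(2^{-n}-1,\pm e_n)\mid n\ge1\}$ and $\Phi(w)=|w|A$. The set $A$ is bounded, closed and discrete, and no two of its points are comparable. Hence $P=\Phi$ and $D\Phi(1)=A$. The set $T=D(\Phi+K)(1)=\operatorname{cl}(A+K)$ is the epigraph of $\inf_np_n$, where
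$$p_n(x)=2^{-n}-1+\sqrt{1+\|x\|^2-2|x_n|}.$$
The infimum is either attained or equal to $\lim_np_n(x)=\sqrt{1+\|x\|^2}-1$. It vanishes at $x=0$. For $x\ne0$ it exceeds $-\|x\|$, because $p_n(x)\ge2^{-n}-\|x\|$. Thus $0\in D_\uparrow P(1)\setminus D\Phi(1)$, and (1) fails.

Condition (2) holds by Lemma 3 (b). Moreover, $D_\uparrow P(1)$ is bounded. Indeed, a minimal point $(t,x)$ of $T$ outside $A$ satisfies $p_n(x)\ge\sqrt{1+\|x\|^2}-1$ for all $n$. This gives $|x_n|\le2^{-n}\sqrt{1+\|x\|^2}$, and so $\|x\|^2\le1/2$.

Solidity cannot simply be omitted either.

EXAMPLE **4** The cone $K=\{(t,x)\mid x_i\ge0,\ \sum_ix_i\le t\}$ has a bounded base. Let $k_n=(1,e_n)/\sqrt2$ and $(t,x)\in L(\kappa)$. The coordinate functionals of $\ell_2$ give $x_i\ge0$ for all $i$. For fixed $N$ and $n>N$, the functional $t-x_1-\dots-x_N-x_n$ lies in $K^*$, has norm $\sqrt{N+2}$, and vanishes at $k_n$. Letting $n\to\infty$ along a subsequence, we get $x_1+\dots+x_N\le t$. Hence $L(\kappa)=K$, and Lemma 2 gives a map with a Jahn–Rauh epiderivative for which (1) fails.

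**Note.** The implication (a) ⇒ (b) of Theorem 1 follows the argument of Tanino (1988), with Proposition 1 in place of the compact base. The set $L(\kappa)$ is a one-sided analogue of the types of Krivine and Maurey (1981). For other characterizations of reflexivity by cones, see Casini and Miglierina (2010). We do not know whether reflexivity alone suffices in Theorem 2 (ii).
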